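# Variance Instability in Wavelet Curve Estimation

Claude

*Autonomous unpublished manuscript*

The variance of a linear wavelet estimator depends on the position of the evaluation point in the dyadic grid, through the periodic function $w^2(u)=\sum_k\varphi^2(u-k)$. We show that for every real Daubechies filter with $N\ge21$ vanishing moments, whatever its phase, $w^2$ has exactly two critical points per period, both nondegenerate. Together with Bull's computations for $6\le N\le20$, this proves his conjecture on the maximum of $w^2$ for the extremal-phase wavelets and the symlets. For $N\ge21$ we deduce a necessary and sufficient condition for the fixed design regression estimator to have a limit law at a given point, assuming iid errors and an undersmoothing resolution level that skips no large integer. As $N\to\infty$, the oscillation of $w^2$ is asymptotic to $\{8/(N\log N)\}^{1/2}$ for the extremal-phase filter. This is asymptotically the smallest value over all real Daubechies filters of order $N$; the largest is of order $N^{-1/2}$.

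KEY WORDS: Asymptotic normality; Confidence bands; Daubechies wavelets; Nonparametric regression; Spectral factorization; Stationary phase.

## 1. INTRODUCTION

A kernel smoother treats all interior points of a regular design alike. A wavelet smoother does not, because it is tied to a dyadic grid. This has no effect on rates of convergence, but it matters as soon as one asks for a limit distribution.

Consider the fixed design model
$$Y_i=r(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with iid errors of mean zero and variance $\sigma^2$. Given a scaling function $\varphi$ and a partition of $[0,1]$ into intervals $A_i\ni t_i$, Antoniadis, Grégoire, and McKeague (1994), hereafter AGM, introduced the estimator
$$\hat r(t)=\sum_{i=1}^nY_i\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\varphi(2^mt-k)\varphi(2^ms-k).$$
Their theorems 3.3 and 3.4 give its asymptotic variance and a normal limit when $t$ is dyadic, or after $t$ has been rounded to the grid. They observed that at other points the variance carries the fluctuating factor $w^2(2^mt)$, where
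$$w^2(u)=\sum_{k\in\mathbb Z}\varphi^2(u-k).$$
They assessed the fluctuation by plotting $w^2$ for three Daubechies scaling functions.

The same function later proved central to the theory of confidence bands. The extreme value theorem of Giné and Nickl (2010) for wavelet estimators uses the following condition:

**(M)** $w^2$ attains its maximum over $[0,1)$ at a single point $u_0$, and $(w^2)''(u_0)<0$.

They treated spline wavelets of low order, and Giné, Güntürk, and Madych (2011) dealt with splines of higher order. For compactly supported wavelets, the best result known to us is that of Bull (2013). He verified (M) by interval arithmetic for the extremal-phase Daubechies wavelets and the symlets with $N=6,\dots,20$ vanishing moments, and conjectured that it holds for larger $N$. Bootstrap bands can dispense with an extreme value limit (Chernozhukov, Chetverikov, and Kato 2014), but that approach does not describe $w^2$.

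We determine the shape of $w^2$ for all $N\ge21$ and all real spectral factors of the Daubechies polynomial. This proves Bull's conjecture for both of his families. It also lets us characterize, for these filters, the points at which the normal limit of AGM extends to the unmodified estimator. We then find the size of the instability for large $N$. A separate short argument shows that no continuous compactly supported scaling function is free of it.

The main difficulty is to bound the first Fourier coefficient of $w^2$ from below. That coefficient is an oscillatory integral involving the phase of the filter, and there are exponentially many phases of each order. Kateb and Lemarié-Rieusset (1997) found the leading term of the extremal phase. We instead use a zero-free region, due to Shen and Strang (1996), that all the factors share. It confines the main effect of the phase to a single complex parameter.

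Section 2 collects the facts about filters that we need. The results are stated in Section 3 and discussed in Section 4. Section 5 contains the proofs, and two estimates that do not involve the phase are given in the Appendix.

## 2. SOME BACKGROUND ON DAUBECHIES FILTERS

The standard facts in this section can be found in Daubechies (1992, chaps. 5–8). By a *scaling function* we mean a real, continuous, compactly supported function $\varphi$ with integral 1 and orthonormal integer translates, such that
$$\varphi(x)=\sum_kc_k\varphi(2x-k)\tag{1}$$
for finitely many real $c_k$. The Haar function is thus excluded. Write $\hat\varphi(\xi)=\int\varphi(x)e^{-i\xi x}dx$ and $H(\omega)=\frac12\sum_kc_ke^{-ik\omega}$. Then $|H|\le1$ on $\mathbb R$, and
$$\hat\varphi(\xi)=\prod_{j\ge1}H(2^{-j}\xi),\qquad\sum_l|\hat\varphi(\xi+2\pi l)|^2=1,\qquad\sum_k\varphi(u-k)=1.\tag{2}$$
The function $w^2(u)=\int E_0^2(u,s)\,ds$ is continuous, strictly positive, and 1-periodic. Its Fourier coefficients are
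$$a_l=\int_0^1w^2(u)e^{-2\pi ilu}du=\frac1{2\pi}\int_{\mathbb R}\hat\varphi(\xi)\hat\varphi(2\pi l-\xi)\,d\xi,\tag{3}$$
and $a_0=1$.

For $N\ge2$, put
$$F(x)=b_N\int_{-1}^x(1-s^2)^{N-1}ds,\qquad b_N=\frac{\Gamma(N+\frac12)}{\sqrt\pi\,\Gamma(N)}.$$
Then $F(x)+F(-x)=1$ and $N-\frac12\le\pi b_N^2\le N$.

*Definition 2.1.* The class $\mathcal D_N$ consists of the scaling functions with filter $c_0,\dots,c_{2N-1}$ for which $|H(\omega)|^2=M(\omega)$, where $M(\omega)=F(\cos\omega)$.

Equivalently,
$$M(\omega)=\cos^{2N}(\omega/2)\,P(\sin^2(\omega/2)),\qquad P(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k.$$
We shall use the following inequality of Cohen and Conze (1992; see Daubechies 1992, lem. 7.1.8):
$$P(y)\,P(4y(1-y))\le P(\tfrac34)^2,\qquad\tfrac34\le y\le1.\tag{4}$$

The polynomial $F$ has an $N$-fold zero at $-1$ and $N-1$ other zeros $x_1,\dots,x_{N-1}$. For $\varphi\in\mathcal D_N$,
$$H(\omega)=\prod_{k=1}^{2N-1}\frac{1-e^{i(\omega_k-\omega)}}{1-e^{i\omega_k}},\tag{5}$$
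where $\cos\omega_k=x_k$ for $k<N$ and $\omega_k=\pi$ for $k\ge N$. We write $\tau_k=\sin\omega_k$.

Because the filter is real, the $\omega_k$ with $k<N$ fall into classes $\{\omega,-\bar\omega\}$ modulo $2\pi$. Replacing a class by its complex conjugate gives another member of $\mathcal D_N$. The *extremal-phase* scaling function ${}_N\varphi$ is obtained when all $\operatorname{Im}\omega_k$, $k<N$, have the same sign. The *symlets* are members of $\mathcal D_N$ selected for nearly linear phase; the selection rule will not matter here.

## 3. NONPARAMETRIC REGRESSION

Fix $0<t<1$. The statements about $\hat r$ are made under the following conditions:

1. The errors are iid with mean zero and variance $0<\sigma^2<\infty$, and $r$ is Lipschitz of order $\gamma\in(0,1]$.
2. The endpoints $s_{i-1}<s_i$ of $A_i$ satisfy $\max_i|s_i-s_{i-1}-\kappa(s_i)/n|=o(n^{-1})$, where $\kappa$ is continuous and positive on $[0,1]$.
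3. The level $m=m(n)$ satisfies $n2^{-m}\to\infty$ and $n2^{-m(2\gamma+1)}\to0$.
4. Every sufficiently large integer is a value of $m(n)$.

Put $Z_n(t)=\sqrt{n2^{-m}}\,\{\hat r(t)-r(t)\}$. The following proposition is essentially contained in the arguments of AGM. We record it because it reduces the statistical questions to questions about $w^2$.

**Proposition 3.1.** *Under conditions 1–3, for any scaling function,*
$$n2^{-m}\operatorname{var}(\hat r(t))=\sigma^2\kappa(t)\,w^2(2^mt)+o(1),$$
*and $Z_n(t)/w(2^mt)$ converges in distribution to $\mathcal N(0,\sigma^2\kappa(t))$.*

Our main result describes $w^2$. Throughout, $\eta_N=(0.77)^{N-21}$.

**Theorem 3.2.** *Let $N\ge21$ and $\varphi\in\mathcal D_N$. Then*
$$|a_1|\ge0.13\,N^{-3/4},\qquad\sum_{l\ge2}l^2|a_l|\le0.01\,\eta_N.\tag{6}$$
*The functions $\varphi$ and $w^2$ are twice continuously differentiable, and $w^2$ has exactly two critical points in $[0,1)$. One is a maximum at which $(w^2)''<0$, and the other is a minimum at which $(w^2)''>0$.*

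We can now say where $Z_n(t)$ has a limit law.

**Theorem 3.3.** *Assume conditions 1–4.*

*a. For every scaling function, $\min w^2<\max w^2$. For almost every $t$, the subsequential limit laws of $Z_n(t)$ are exactly the laws $\mathcal N(0,\sigma^2\kappa(t)v)$ with $\min w^2\le v\le\max w^2$.*

*b. Let $N\ge21$ and $\varphi\in\mathcal D_N$. Then $Z_n(t)$ converges in distribution if and only if either $t$ is a dyadic rational, or $3t$ is a dyadic rational and $w^2(\frac13)=w^2(\frac23)$.*

### 3.1 Size of the Instability

Let $\Delta(\varphi)=\max w^2-\min w^2$. Because $w^2$ has mean 1, this is the range of the asymptotic variance relative to its average.

**Theorem 3.4.** *As $N\to\infty$, both $\Delta({}_N\varphi)$ and $\min_{\varphi\in\mathcal D_N}\Delta(\varphi)$ are of the form*
$$\Big(\frac8{N\log N}\Big)^{1/2}\big\{1+O((\log N)^{-1/2})\big\}.$$
*Moreover, for some absolute constant $c>0$ and all large $N$,*
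$$cN^{-1/2}\le\max_{\varphi\in\mathcal D_N}\Delta(\varphi)\le\Big(\frac8{\pi N}\Big)^{1/2}+O(\eta_N).$$

AGM inferred from their plots that more regular wavelets are more stable. Theorem 3.4 gives the rate of this improvement and shows that it depends on the phase, although all members of $\mathcal D_N$ have the same $|\hat\varphi|$.

### 3.2 Confidence Bands

In the white noise model, Bull (2013, thm. 2.3) proved a Gumbel limit, with explicit normalizing constants, for the supremum norm of the centered wavelet projection estimator. He assumed a compactly supported, twice continuously differentiable $\varphi$ satisfying (M). Theorem 3.2 and his computations for $6\le N\le20$ give the following.

**Corollary 3.5.** *Condition (M) holds, and Bull's theorem applies, for the extremal-phase Daubechies wavelets and the symlets of every order $N\ge6$. The same is true for every member of $\mathcal D_N$ when $N\ge21$.*

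## 4. DISCUSSION

By Theorem 3.4, the extremal-phase filter is asymptotically the most stable member of its class. Bull's table 1 points the same way. For each $N$ from 8 to 20 it gives a smaller $\max w^2$ for ${}_N\varphi$ than for the symlet; at $N=20$ the values are 1.141 and 1.162. The gain is only logarithmic, however, and the expansion in Theorem 3.4 should not be used as a numerical approximation at such orders.

Two questions are left open. Bull's conjecture also mentions other wavelet bases, and we do not establish (M) outside the classes $\mathcal D_N$. We also do not know whether the equality $w^2(\frac13)=w^2(\frac23)$ in Theorem 3.3b ever occurs.

## 5. PROOFS

### 5.1 Proof of Proposition 3.1

Put $W_i=\int_{A_i}E_m(t,s)\,ds$. The function $E_m(t,\cdot)$ is $O(2^m)$ and is supported within $O(2^{-m})$ of $t$. Hence only $O(n2^{-m})$ intervals meet its support, and each of them has length $\{\kappa(t)+o(1)\}/n$. By the uniform continuity of $\varphi$, the oscillation of $E_m(t,\cdot)$ on $A_i$ is $o(2^m)$, uniformly in $i$. Therefore
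$$W_i^2=|A_i|\int_{A_i}E_m^2(t,s)\,ds+o(2^{2m}n^{-2}).$$
Summing over these intervals and using $\int E_m^2(t,s)\,ds=2^mw^2(2^mt)$ gives the variance formula.

Because $\min w^2>0$, we have $\max_iW_i^2/\sum_iW_i^2=O(2^m/n)\to0$. So Lindeberg's theorem applies to $\sum W_i\varepsilon_i$. Finally, $\sum W_i=1$ for large $m$ by (2), and $\sum|W_i|=O(1)$. The bias is thus $O(2^{-m\gamma})$, which is negligible by condition 3.

### 5.2 Proof of Theorem 3.2

The second inequality in (6) and the smoothness of $\varphi$ are proved in Lemma A.2. The first inequality rests on the next lemma, in which
$$\lambda=\sum_{k<N}\frac{\operatorname{Im}\tau_k}{|1-\tau_k|^2}.$$

**Lemma 5.1.** *Let $N\ge21$ and $\varphi\in\mathcal D_N$. There are complex numbers $\mu$ and $\delta$ such that*
$$\Big|a_1-\hat\varphi(\pi)^2\Big(\frac2{\pi\mu}\Big)^{1/2}(1+\delta)\Big|\le0.0009\,\eta_N,\tag{7}$$
$$\operatorname{Re}\mu\ge N,\qquad|\mu|\le2N^{3/2},\qquad|\mu-i\lambda|\le4N,\tag{8}$$
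$$|\delta|\le\min\{\tfrac12,\ (N/|\mu|)^{1/2}+2e^{-N/5}\}.\tag{9}$$
*Also $|a_1|\le(2\pi N)^{-1/2}+0.0009\,\eta_N$.*

*Proof. Step 1: a change of variable.* By (3),
$$a_1=\frac2\pi\int_0^\infty f(y)\,dy,\qquad f(y)=\hat\varphi(\pi+2y)\hat\varphi(\pi-2y).$$
The range $y>\pi/2$ contributes at most $\pi^{-1}\int_{2\pi}^\infty|\hat\varphi|\le0.0009\,\eta_N$, by Lemma A.2. On $[0,\pi/2)$ substitute $\cos y=e^{-v}$. This gives
$$\frac2\pi\int_0^{\pi/2}f(y)\,dy=\frac{\sqrt2}\pi\hat\varphi(\pi)^2\int_0^\infty\frac{g(v)}{\sqrt v}\,dv,\qquad g(v)=\Big(\frac{2v}{e^{2v}-1}\Big)^{1/2}\frac{f(y)}{f(0)}.\tag{10}$$

From (5),
$$\frac{H(\alpha+\beta)H(\alpha-\beta)}{H(\alpha)^2}=\prod_{k=1}^{2N-1}\Big(1-\frac{1-\cos\beta}{1-\cos(\omega_k-\alpha)}\Big).\tag{11}$$
By (2), $f(y)/f(0)$ is the product over $j\ge1$ of these ratios, with $\alpha=2^{-j}\pi$ and $\beta=2^{1-j}y$. The factor with $j=1$ is
$$e^{-Nv}\prod_{k<N}\frac{e^{-v}-\tau_k}{1-\tau_k}.\tag{12}$$
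Put
$$z_k=e^{-v}/\tau_k,\qquad u_j=1-\cos(2^{1-j}y),\qquad D_{jk}=1-\cos(\omega_k-2^{-j}\pi).$$
The function $g$ has no zero on $[0,\infty)$, and $g(0)=1$. Its logarithmic derivative is $L=-N+L_0+L_1+L_2$, where primes denote derivatives in $v$ and
$$L_0=-\frac12-\frac12\Big(\coth v-\frac1v\Big),\qquad L_1=\sum_{k<N}\frac{z_k}{1-z_k},\qquad L_2=-\sum_{j\ge2}\sum_{k=1}^{2N-1}\frac{u_j'}{D_{jk}-u_j}.$$
The last series converges geometrically, by the bounds in Step 3. We define $\mu=-L(0)$. Note that $L_0\le L_0(0)=-\frac12$ and $|L_0(v)-L_0(0)|\le v/6$.

*Step 2: the term $L_1$.* The squared modulus of (12) is $4F(x)F(-x)$, where $x=\sin y$. By Lemma A.1c, $\prod_{k<N}|1-z_k|$ is therefore nonincreasing in $v$. That is, $\operatorname{Re}L_1\le0$. Hence
$$\sum_{k<N}\frac{1-|z_k|^2}{|1-z_k|^2}=N-1+2\operatorname{Re}L_1\le N.\tag{13}$$
Lemma A.1b gives $|z_k|\le e^{-v-1/(3N)}$, because $\frac12\log2>\frac13$. It follows that $|z_k|/(1-|z_k|^2)\le1/\{2v+2/(3N)\}$, and so
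$$\sum_{k<N}\frac{|z_k|}{|1-z_k|^2}\le\frac{3N^2}{2(1+3Nv)}.\tag{14}$$
The left side dominates $|L_1'|$. This is an estimate of Schwarz–Pick type, and it holds whatever the phase. Integration gives
$$|L_1(v)-L_1(0)|\le\tfrac12N\log(1+3Nv).$$
At $v=0$, (14) and the Cauchy–Schwarz inequality give
$$\sum_{k<N}|1-\tau_k|^{-2}\le\tfrac32N^2,\qquad|L_1(0)|\le1.225\,N^{3/2}.\tag{15}$$
Also $\operatorname{Im}L_1(0)=-\lambda$, and $|\operatorname{Re}L_1(0)|\le(N-1)/2$ because the sum in (13) is positive.

*Step 3: the term $L_2$.* On $[0,\pi)$ we have $M(\omega)=b_N\int_\omega^\pi\sin^{2N-1}s\,ds$. This is a tail integral of a log-concave function and so is log-concave. Thus $M(\alpha+\beta)M(\alpha-\beta)$ is nonincreasing in $\beta$ for $0\le\beta\le\alpha\le\pi/4$, which gives $\operatorname{Re}L_2\le0$.

Next we claim that, for $j\ge2$,
$$0\le u_j'\le4^{1-j},\qquad|u_j''|\le4^{1-j}.\tag{16}$$
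Indeed, $u_j'=2^{1-j}\sin(2^{1-j}y)\cot y\le4^{1-j}y\cot y$, which proves the first bound. The double angle formula gives $u_j'=u_{j-1}'/\{4(1-u_j)\}$, with $u_1'=e^{-v}$. Hence
$$\frac{u_j''}{u_j'}=-1+\sum_{i=2}^j\frac{u_i'}{1-u_i}.$$
The sum lies in $[0,\sqrt2/3]$, because $1-u_i\ge2^{-1/2}$. This proves the second bound.

To bound $D_{jk}$ from below, let $k<N$ and $\omega_k=p+iq$. Because $|\tau_k|^2=\sin^2p+\sinh^2q\ge1$, we have $\cosh^2q\ge2\cos^2p+\sin^2p$. For real $\alpha$, the Cauchy–Schwarz inequality then gives
$$\cos(p-\alpha)\le\{(1+\sin^2\alpha)/2\}^{1/2}\cosh q.$$
Consequently,
$$|1-\cos(\omega_k-\alpha)|=\cosh q-\cos(p-\alpha)\ge1-\{(1+\sin^2\alpha)/2\}^{1/2}.$$
For $k\ge N$ we have $D_{jk}=1+\cos(2^{-j}\pi)$. The numbers $R_{jk}=4^{j-1}|D_{jk}|$ therefore satisfy
$$R_{jk}\ge\begin{cases}0.535,&k<N,\ j=2,\\0.24\cdot4^{j-1},&k<N,\ j\ge3,\\1.7\cdot4^{j-1},&k\ge N,\ j\ge2.\end{cases}$$
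The sum of $1/R_{jk}$ is at most $1.87N$ over the first group. Over the other two groups together it is at most $0.55N$, and there $R_{jk}\ge3.84$. In particular, $|L_2(0)|\le2.42N$.

For $0\le v\le\frac15$, dropping subscripts and using (16) and $u(0)=0$,
$$\Big|\frac{u'(v)}{D-u(v)}-\frac{u'(0)}D\Big|\le\frac{|u'(v)-u'(0)|}{|D-u(v)|}+\frac{u'(0)u(v)}{|D|\,|D-u(v)|}\le\frac vR\cdot\frac{R+1}{R-0.2}.$$
The last ratio is at most 4.59 in the first group and at most 1.33 in the others. Thus $|L_2(v)-L_2(0)|\le9.32Nv$.

Collecting the bounds, we have $\operatorname{Re}L\le-N$, so that
$$|g(v)|\le e^{-Nv},\qquad v\ge0,\tag{17}$$
and
$$|L(v)-L(0)|\le\tfrac12N\log(1+3Nv)+9.4Nv,\qquad0\le v\le\tfrac15.\tag{18}$$
Moreover $|\mu|\le1.225N^{3/2}+3.45N\le2N^{3/2}$ for $N\ge21$, and $|\mu-i\lambda|\le N+\frac12+\frac12(N-1)+2.42N\le4N$. This proves (8). The last assertion of the lemma follows from (10), (17), and $|\hat\varphi(\pi)|^2\le M(\pi/2)=\frac12$.

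*Step 4: the oscillatory integral.* Define $\delta$ by
$$\int_0^\infty v^{-1/2}g(v)\,dv=(\pi/\mu)^{1/2}(1+\delta),$$
so that (7) holds. We integrate by parts as in the classical method of stationary phase (Erdélyi 1956). Let
$$T(v)=\int_v^\infty s^{-1/2}e^{-\mu s}ds,\qquad Q(x)=\pi^{-1/2}\int_x^\infty s^{-1/2}e^{-s}ds.$$
By substitution for $\mu>0$, and by analytic continuation for $\operatorname{Re}\mu>0$,
$$e^{\mu v}T(v)=\mu^{-1/2}\int_0^\infty(s+\mu v)^{-1/2}e^{-s}ds.$$
Here $|s+\mu v|\ge\max(s+Nv,|\mu|v)$. By (17), the function $S(v)=g(v)e^{\mu v}T(v)$ thus satisfies
$$|S(v)|\le(\pi/|\mu|)^{1/2}\min\{Q(Nv),\ e^{-Nv}(\pi|\mu|v)^{-1/2}\}.\tag{19}$$
We have $S(0)=(\pi/\mu)^{1/2}$ and $S'=\{L-L(0)\}S-v^{-1/2}g$. Integrating over $[0,\frac15]$ gives
$$\Big(\frac\pi\mu\Big)^{1/2}\delta=\int_0^{1/5}\{L(v)-L(0)\}S(v)\,dv-S(\tfrac15)+\int_{1/5}^\infty\frac{g(v)}{\sqrt v}\,dv.\tag{20}$$
By (8), (17), and (19), the last two terms contribute to $|\delta|$ at most
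$$\{1+(|\mu|/N)^{1/2}\}\,Q(N/5)\le\frac{1+\sqrt2N^{1/4}}{(\pi N/5)^{1/2}}\,e^{-N/5}\le\min(0.017,\ 2e^{-N/5}).$$

Now $\int_0^\infty Q=\frac12$ and $\int_0^\infty xQ(x)\,dx=\frac38$. By (18), (19), and Jensen's inequality for the density $2Q$, the first term in (20) contributes at most
$$\frac12\int_0^\infty\log(1+3x)Q(x)\,dx+\frac{9.4}N\cdot\frac38\le\frac14\log\frac{13}4+0.168\le0.463.$$
Hence $|\delta|\le\frac12$. The right side of (18) is also at most $2N^2v$. With the second bound in (19), this shows that the first term contributes at most $(N/|\mu|)^{1/2}$. This proves (9). ∎

We return to the theorem. For $0\le\alpha\le\pi/2$ we have $1-M(\alpha)=M(\pi-\alpha)\le\frac12\sin^{2N}\alpha$, by (A.3). So (2) gives
$$\tfrac12(1-2^{-N})\le|\hat\varphi(\pi)|^2\le\tfrac12.\tag{21}$$
Also $\eta_N\le10N^{-3/4}$ for $N\ge21$. Lemma 5.1 now yields
$$|a_1|\ge\Big(\frac{1-2^{-N}}{4\sqrt\pi}-0.009\Big)N^{-3/4}\ge0.13\,N^{-3/4}.$$
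This completes (6) and shows that $\sum_{l\ge2}l^2|a_l|\le0.8|a_1|$.

With $\theta=2\pi u+\arg a_1$, we may therefore write
$$w^2(u)=1+2|a_1|\{\cos\theta+e(\theta)\},\qquad|e'|\le0.4,\quad|e''|\le0.8.$$
Every critical point lies in one of the two arcs on which $|\sin\theta|\le0.4$. On these arcs $|\cos\theta|>0.9$, so $(w^2)''$ is negative throughout one and positive throughout the other. Each arc thus contains at most one critical point. Because a maximum and a minimum exist, the theorem follows.

### 5.3 Proof of Theorem 3.3

Let $\Omega(t)$ be the set of limit points of the sequence $(2^jt)_{j\ge1}$ in $\mathbb R/\mathbb Z$. By Proposition 3.1 and condition 4, the subsequential limit laws of $Z_n(t)$ are the laws $\mathcal N(0,\sigma^2\kappa(t)w^2(u))$ with $u\in\Omega(t)$. For almost every $t$ the binary expansion contains every finite word infinitely often, so $\Omega(t)$ is the whole circle.

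For part a it remains to show that $w^2$ is not constant. The argument is related to the theorem of Feng and Käenmäki (2018) that compact algebraic surfaces contain no nontrivial self-affine sets.

After an integer translation, the filter is $c_0,\dots,c_K$ with $c_0c_K\ne0$. Comparing the two sides of (1) shows that the support of $\varphi$ has endpoints 0 and $K$. Choose $u\in(0,1)$ with $\varphi(u)\ne0$. By (1), $\varphi(2^{-j}u)=c_0^j\varphi(u)$. This tends to $\varphi(0)=0$, so $0<|c_0|<1$.

For $x\in[0,1]$ put $\Phi(x)=(\varphi(x+i))_{0\le i<K}$. Then $\|\Phi(x)\|^2=w^2(x)$, and $\Phi(x/2)=C\Phi(x)$ for the matrix $C=(c_{2i-l})_{0\le i,l<K}$. By the Jordan decomposition, for all large $j$,
$$\Phi(2^{-j}u)=C^j\Phi(u)=\sum_\zeta\zeta^jp_\zeta(j).$$
Here $\zeta$ runs over the nonzero eigenvalues of $C$, and the $p_\zeta$ are vector polynomials. Denote the right side by $\Psi(j)$; it is defined for every $j\in\mathbb Z$.

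An exponential polynomial with nonzero bases satisfies a linear recurrence that can be run backward. It is therefore determined on $\mathbb Z$ by its values at large $j$. If $w^2$ were constant, then $\|\Psi(j)\|^2$ would consequently be constant on $\mathbb Z$. For the same reason, the first coordinate of $\Psi(j)$ equals $c_0^j\varphi(u)$ on $\mathbb Z$. This is unbounded as $j\to-\infty$, a contradiction.

For part b, $Z_n(t)$ converges in distribution if and only if $w^2$ is constant on $\Omega(t)$. Suppose that this is the case. By Theorem 3.2, $\Omega(t)$ has at most two points. Doubling maps $\Omega(t)$ onto itself, so $4u=u$ for each $u\in\Omega(t)$. Hence the distance from $3\cdot2^jt$ to $\mathbb Z$ tends to zero. This distance doubles at each step as long as it is below $\frac14$, so it must eventually vanish. Thus $3t$ is dyadic.

Finally, when $3t$ is dyadic, $\Omega(t)$ equals $\{0\}$ if $t$ is dyadic and $\{\frac13,\frac23\}$ otherwise. This gives both implications.

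### 5.4 Proof of Theorem 3.4

All constants in this proof are absolute. By (6), (7), and (21),
$$\Delta(\varphi)=4|a_1|+O(\eta_N)=\Big(\frac8{\pi|\mu|}\Big)^{1/2}|1+\delta|+O(\eta_N).\tag{22}$$
For $k<N$ write $\omega_k=p+iq$. Lemma A.1b gives $\cos p>0$ and $q\ne0$. Hence $\operatorname{Im}\tau_k=\cos p\sinh q$ is nonzero and has the sign of $q$. Therefore
$$|\lambda|\le B:=\sum_{k<N}\frac{|\operatorname{Im}\tau_k|}{|1-\tau_k|^2},$$
with equality for ${}_N\varphi$. We claim that
$$B=\pi^{-1}N\log N+O(N).\tag{23}$$

For real $\tau$ put $\Pi(\tau)=\prod_{k<N}|\tau-\tau_k|^2/|1-\tau_k|^2$. Recall that $\int_0^\infty h^{-2}\log(1+\alpha^2h^2)\,dh=\pi\alpha$ when $\operatorname{Re}\alpha>0$. Apply this with $\alpha=\pm i/(\tau_k-1)$, take real parts, and sum over $k$. The result is
$$2\pi B=\int_0^\infty\frac{\log\Pi(1+h)+\log\Pi(1-h)}{h^2}\,dh.\tag{24}$$
The numerator equals $2\sum_{k<N}\log|1-h^2/(\tau_k-1)^2|$, and $|\tau_k-1|\ge1/(3N)$. By (15) it is $O(N^2h^2)$ for $h\le1/(6N)$. That range therefore contributes $O(N)$.

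For the remaining range we show that, for all real $\tau$,
$$\log\Pi(\tau)=2N\log^+|\tau|+O\big(\log(2+N|1-\tau^2|)\big).\tag{25}$$
Taking the squared modulus of (12) gives $\tau^{2N}\Pi(\tau)=4F(x)F(-x)$, where $x^2=1-\tau^2$. Both sides are polynomials in $\tau$, so the identity holds for all real $\tau$.

If $|\tau|\le1$, take $x\in[0,1]$. In the notation of the Appendix, $\Pi(\tau)=2F(x)G(x)$ with $1\le2F(x)\le2$, and (25) follows from Lemma A.1a.

If $|\tau|>1$, take $x=i\xi$ with $\xi>0$. Then $\tau^{2N}\Pi(\tau)=1+V(\xi)^2\le\tau^{4N}$, by (A.2). In the other direction,
$$V(\xi)\ge\frac{2b_N}\xi\int_0^\xi s(1+s^2)^{N-1}ds=\frac{b_N(\tau^{2N}-1)}{N\xi}.$$
We have $\tau^{2N}\ge2$ when $N\xi^2\ge1$, and $\tau^{2N}\le e$ otherwise. In both cases $1+V(\xi)^2$ is at least a constant multiple of $\tau^{4N}/(1+N\xi^2)$. This proves (25).

Insert (25) into (24) for $h\ge1/(6N)$. The error term and the term $2N\log^+|1-h|$ each contribute $O(N)$. The remaining term contributes
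$$2N\int_{1/(6N)}^\infty\frac{\log(1+h)}{h^2}\,dh=2N\log N+O(N).$$
This proves (23).

For ${}_N\varphi$, (8) and (23) give $|\mu|=\pi^{-1}N\log N+O(N)$. Then (9) gives $\delta=O((\log N)^{-1/2})$, and (22) gives the stated expansion.

For general $\varphi\in\mathcal D_N$ we have $|\mu|\le\pi^{-1}N\log N+O(N)$. If $|\mu|\ge N\log N/(8\pi)$, then again $\delta=O((\log N)^{-1/2})$, and (22) gives the same expansion as a lower bound. Otherwise $|1+\delta|\ge\frac12$ gives the larger lower bound $4(N\log N)^{-1/2}-O(\eta_N)$. This proves the assertion about the minimum.

The upper bound for the maximum follows from the last assertion of Lemma 5.1. For the lower bound, note that each class $\{\omega,-\bar\omega\}$ contributes at most $6N$ in absolute value to $\lambda$. Conjugating the class reverses the sign of its contribution. Choose the signs successively, each opposite to the current partial sum. The resulting $\varphi\in\mathcal D_N$ has $|\lambda|\le6N$, and so $|\mu|\le10N$. Now apply (22) with $|1+\delta|\ge\frac12$.

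## APPENDIX: ESTIMATES FOR THE MODULUS OF THE DAUBECHIES FILTERS

Define $G(x)=2F(-x)/(1-x^2)^N$. This rational function has no pole in $\operatorname{Re}x\ge0$ and tends to zero at infinity. Part b of the following lemma is due to Shen and Strang (1996); we include a short proof.

**Lemma A.1.** *a. $|G(x)|\le1$ for $\operatorname{Re}x\ge0$. For $0<x\le1$,*
$$\{\pi(1+Nx^2)\}^{-1/2}\le G(x)\le(\pi Nx^2)^{-1/2}.$$

*b. For $k<N$, $\operatorname{Re}x_k>0$ and $|\tau_k|^{2N}\ge2$.*

*c. The function $F(x)F(-x)/(1-x^2)^N$ is nonincreasing on $[0,1)$.*

*Proof.* In $F(-x)=b_N\int_x^1(1-s^2)^{N-1}ds$, substitute $1-s^2=u(1-x^2)$. This gives
$$G(x)=b_N\int_0^1u^{N-1}(1-u+ux^2)^{-1/2}du\tag{A.1}$$
for $0<x<1$, and by analytic continuation for $\operatorname{Re}x>0$. For real $x$, the upper bound in part a follows from $1-u+ux^2\ge x^2$. The lower bound follows from Jensen's inequality for the density $Nu^{N-1}$, together with $(N-\frac12)(N+1)\ge N^2$.

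On the imaginary axis, $2F(\pm i\xi)=1\pm iV(\xi)$, where $V(\xi)=2b_N\int_0^\xi(1+s^2)^{N-1}ds$. For $\xi\ge0$,
$$2V(\xi)V'(\xi)\le8b_N^2\,\xi(1+\xi^2)^{2N-2}\le4N\xi(1+\xi^2)^{2N-1}.$$
Integration yields
$$1+V(\xi)^2\le(1+\xi^2)^{2N}.\tag{A.2}$$
Thus $|G|\le1$ on the axis, and the maximum principle completes part a.

By (A.1), $\operatorname{Re}G>0$ in the open right half-plane. So $-1$ is the only zero of $F$ in the open left half-plane. There is none on the imaginary axis, where $\operatorname{Re}F=\frac12$. Hence $\operatorname{Re}x_k>0$, and
$$2=2F(-x_k)=|\tau_k|^{2N}|G(x_k)|\le|\tau_k|^{2N}.$$

For part c, put $U=2F-1$. Then
$$4F(x)F(-x)=1-U(x)^2=4b_N\int_x^1\frac{U(s)}s\,s(1-s^2)^{N-1}ds,$$
whereas $(1-x^2)^N=2N\int_x^1s(1-s^2)^{N-1}ds$. The ratio is thus a constant times a weighted average of $U(s)/s$ over $[x,1]$. Because $U$ is concave on $[0,1]$ and $U(0)=0$, the function $U(s)/s$ is nonincreasing. So the average is nonincreasing in $x$. ∎

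Part a implies that
$$M(\omega)\le\tfrac12\sin^{2N}\omega\qquad\text{when }\cos\omega\le0.\tag{A.3}$$

**Lemma A.2.** *Let $N\ge21$ and $\varphi\in\mathcal D_N$. Then $\varphi$ is twice continuously differentiable, and*
$$\frac1\pi\int_{2\pi}^\infty|\hat\varphi|\le0.0009\,\eta_N,\qquad\sum_{l\ge2}l^2|a_l|\le0.01\,\eta_N.$$

*Proof.* For $j\ge1$ let $J_j=[2^j\pi,2^{j+1}\pi)$ and $I_j=\pi^{-1}\int_{J_j}|\hat\varphi|$. Put $\rho^2=M(2\pi/3)=4^{-N}P(\frac34)$. By Lemma A.1a,
$$\rho^2\le(\tfrac34)^N(\pi N)^{-1/2}\le0.0003\,\eta_N,\qquad\rho<0.0175.$$
We first show, by the pairing argument of Cohen and Conze (1992), that
$$|\hat\varphi(\xi)|\le2^{-1/2}\rho^j\max\{|\sin(\xi/2)|^N,(\tfrac34)^{N/2}\},\qquad\xi\in J_j.\tag{A.4}$$
Let $y_i=\sin^2(2^{i-j-2}\xi)$. Then $y_0\ge\frac12$, $y_{i+1}=4y_i(1-y_i)$, and $y_{j+1}=\sin^2(\xi/2)$. Keeping $j+1$ factors in (2),
$$|\hat\varphi(\xi)|^2\le\prod_{i=0}^j(1-y_i)^NP(y_i)=\frac{P(y_0)}{(4y_0)^N}\;y_{j+1}^N\prod_{i=1}^j\frac{P(y_i)}{4^N}.$$
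The first factor on the right is at most $\frac12$, by (A.3).

Go through $i=1,\dots,j$ in order. Leave $i$ alone if $y_i\le\frac34$, and otherwise pair it with $i+1$. By (4) and the monotonicity of $P$, the last product is at most $\rho^{2j}$, unless $j$ is left unpaired with $y_j>\frac34$. In that case use
$$P(y_j)\le(\tfrac43y_j)^NP(\tfrac34),\qquad\tfrac43y_jy_{j+1}=\tfrac{16}3y_j^2(1-y_j)\le\tfrac34.$$
This proves (A.4).

The mean of $|\sin(\xi/2)|^N$ over $J_j$ is at most $\{2/(\pi N)\}^{1/2}\le0.175$, and $(\frac34)^{N/2}\le0.049$. Hence $I_j\le0.16(2\rho)^j$.

For $j=1$ we need a better bound. Put $\xi=4\omega$. By (A.3),
$$|\hat\varphi(4\omega)|\le\begin{cases}\frac12|\sin\omega\sin2\omega|^N,&\pi/2\le\omega\le3\pi/4,\\|\cos\omega|\sin^N\omega,&3\pi/4\le\omega\le\pi.\end{cases}$$
On $(\pi/2,\pi)$ the function $|\sin\omega\sin2\omega|$ has maximum $4/3^{3/2}<0.77$, and its logarithm has second derivative at most $-5$. Therefore
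$$I_1\le\frac2\pi(0.77)^N\Big(\frac{2\pi}{5N}\Big)^{1/2}+\frac4\pi\cdot\frac{2^{-(N+1)/2}}{N+1}\le0.0007\,\eta_N.$$
It follows that
$$\sum_{j\ge1}I_j\le I_1+\frac{0.16(2\rho)^2}{1-2\rho}\le0.0009\,\eta_N,\qquad\sum_{j\ge1}4^jI_j\le4I_1+\frac{0.16(8\rho)^2}{1-8\rho}\le0.0064\,\eta_N.$$
The first of these is the required integral bound. The second shows that $\xi^2\hat\varphi(\xi)$ is integrable, so $\varphi\in C^2$.

The integrand in (3) is symmetric about $\xi=\pi l$. Hence
$$\sum_{l\ge2}l^2|a_l|\le\frac1\pi\int_{2\pi}^\infty|\hat\varphi(\xi)|\,W(\xi)\,d\xi,\qquad W(\xi)=\sum_{2\le l\le\xi/\pi}l^2|\hat\varphi(\xi-2\pi l)|.$$
Let $\xi\in J_j$. At most two values of $l$ satisfy $|\xi-2\pi l|<2\pi$, and they are at most $2^j$. By (2) and the Cauchy–Schwarz inequality, they contribute at most $\sqrt2\cdot4^j$ to $W(\xi)$.

The other terms have $l<2^{j+1}$. The set $J_i\cup(-J_i)$ contains $2^i$ points of $\xi+2\pi\mathbb Z$. By (A.4), these terms therefore contribute at most
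$$4^{j+1}2^{-1/2}\sum_{i\ge1}(2\rho)^i\le0.103\cdot4^j.$$
Thus $W\le1.52\cdot4^j$ on $J_j$, and $\sum_{l\ge2}l^2|a_l|\le1.52\times0.0064\,\eta_N\le0.01\,\eta_N$. ∎

## REFERENCES

Antoniadis, A., Grégoire, G., and McKeague, I. W. (1994), "Wavelet Methods for Curve Estimation," *Journal of the American Statistical Association*, 89, 1340–1353.

Bull, A. D. (2013), "A Smirnov–Bickel–Rosenblatt Theorem for Compactly-Supported Wavelets," *Constructive Approximation*, 37, 295–309. (Numbering follows arXiv:1110.4961.)

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014), "Anti-Concentration and Honest, Adaptive Confidence Bands," *The Annals of Statistics*, 42, 1787–1818.

Cohen, A., and Conze, J.-P. (1992), "Régularité des Bases d'Ondelettes et Mesures Ergodiques," *Revista Matemática Iberoamericana*, 8, 351–365.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, Philadelphia: SIAM.

Erdélyi, A. (1956), *Asymptotic Expansions*, New York: Dover.

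Feng, D.-J., and Käenmäki, A. (2018), "Self-Affine Sets in Analytic Curves and Algebraic Surfaces," *Annales Academiae Scientiarum Fennicae Mathematica*, 43, 109–119.

Giné, E., Güntürk, C. S., and Madych, W. R. (2011), "On the Periodized Square of $L^2$ Cardinal Splines," *Experimental Mathematics*, 20, 177–188.

Giné, E., and Nickl, R. (2010), "Confidence Bands in Density Estimation," *The Annals of Statistics*, 38, 1122–1170.

Kateb, D., and Lemarié-Rieusset, P. G. (1997), "The Phase of the Daubechies Filters," *Revista Matemática Iberoamericana*, 13, 245–305.

Shen, J., and Strang, G. (1996), "Asymptotic Analysis of Daubechies Polynomials," *Proceedings of the American Mathematical Society*, 124, 3819–3833.
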